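# The Query Cost of Black-Box Federated Adversarial Learning: Input Dimension Replaces Model Dimension under a Hessian-Trace Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order federated adversarial learning (FAL) trains a robust model from loss values alone. Its existing analysis asks for more search directions per round than the model has parameters. A bound on the Hessian trace removes this dependence in clean training, but the adversarial loss is not smooth. We determine what replaces the model dimension $d$. We assume unconstrained parameters, exact $\ell_\infty$ attacks, and a Lipschitz, smooth clean loss with bounded Hessian trace. Let $k$ be the input dimension, and let $\kappa$ be the attack radius times the sensitivity of the gradient to the input. The attack contributes an effective dimension of order $k\kappa^2/\varepsilon^2$ at accuracy $\varepsilon$, however large $d$ is. For convex losses we determine the minimax number of queries up to logarithmic factors. For non-convex losses we prove that the cost of $\varepsilon$-stationarity is $\widetilde\Theta(k\varepsilon^{-6})$, when $d$ is large and the other problem constants, including $\kappa$, are fixed. Either gradient access or the absence of an attack reduces this cost to $O(\varepsilon^{-4})$. The lower bounds hold for all randomized adaptive algorithms with exact loss values, provided that $\varepsilon$ is small and $k$ is at least polylogarithmic in $1/\varepsilon$.

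## 1. Introduction

In FAL, clients jointly minimize the worst-case loss over small perturbations of their private inputs. Yang et al. (2026) study its generalization through algorithmic stability. They include a zeroth-order method, FalZO, for clients that can evaluate the model but cannot differentiate it. Their bound for FalZO involves the ratio of $d$ to the number of search directions, and they take more than $d$ directions. It also contains a term proportional to the attack radius $\delta$ that does not vanish with more data. In their experiments, FalZO is the method most affected by strong attacks.

This leaves open whether black-box adversarial training can scale to large models at all. In clean training, the cost depends on the trace of the Hessian and not on $d$ (Malladi et al., 2023; Yue et al., 2023). That theory rests on a second-order expansion, which the inner maximization destroys.

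We show that the cost can still be independent of $d$, and that robustness has a different, unavoidable price. Our contributions are as follows.

- **Upper bounds independent of the model size.** A constant-step variant of FalZO matches the population guarantees of white-box SGD with the same order of rounds and examples. The number of directions depends only on the Hessian trace and on $k\kappa^2/\varepsilon^2$. There is no error floor in $\delta$.
- **The minimax cost for convex losses.** We prove a lower bound that matches in every parameter up to a squared logarithm, under the conditions of Theorem 4.4.
- **An $\varepsilon^{-6}$ lower bound for non-convex losses.** It holds even for a single training example, with exact values and with the optimal attack revealed. Under the conditions of Theorem 4.7, it matches the upper bound up to logarithms when $\kappa$ is comparable to the Lipschitz constant and the trace term does not dominate.

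The upper bounds need the assumptions on all of $\mathbb R^d$, because the iterates accumulate noise of large norm.

*Table 1.* Queries needed for $\varepsilon$-stationarity. The Lipschitz constant, smoothness and initial gap are treated as constants, and $\tau$ bounds the Hessian trace.

| Loss | Access | Queries | Source |
|---|---|---|---|
| Adversarial | Gradients | $O(\varepsilon^{-4})$ | Davis & Drusvyatskiy (2019) |
| Clean | Values | $O(d\varepsilon^{-4})$ | Ghadimi & Lan (2013) |
| Adversarial | Values | More than $d$ per round; stability bound only | Yang et al. (2026) |
| Adversarial | Values | $O(\varepsilon^{-4}\min\{d,\,1+\tau+k\kappa^2/\varepsilon^2\})$ | Theorem 4.6 |
| Adversarial | Values | $\widetilde\Omega(\kappa^2\varepsilon^{-4}\min\{d,\,k\kappa^2/\varepsilon^2\})$ for $d\ge\kappa^2/\varepsilon^2$ | Theorem 4.7 |

## 2. Related Work

**Generalization of adversarial training.** Xiao et al. (2022; 2024), Ding et al. (2025) and Yang et al. (2026) give stability bounds for adversarial training and its federated form. They do not determine a query complexity. Covering the perturbation set, as we do in Theorem 4.1, is familiar from uniform convergence (Mustafa et al., 2022). Bubeck & Sellke (2021) show that robust interpolation multiplies the required number of parameters by the input dimension. Our factor $k$ is an analogue for queries.

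**Zeroth-order upper bounds.** The classical rates scale with $d$ (Duchi et al., 2015; Nesterov & Spokoiny, 2017). Trace conditions remove this factor for smooth objectives (Malladi et al., 2023; Yue et al., 2023; arXiv:2612.06907). That isotropic noise can be harmless on an unconstrained domain is also known in private learning (Song et al., 2021; Li et al., 2022). Our non-convex analysis uses the Moreau-envelope potential of Davis & Drusvyatskiy (2019).

**Lower bounds.** Kerger (2026) and Zhang et al. (2026) prove exact-value lower bounds for convex optimization on a ball, using maxima of linear forms. Lemma B.4 follows the posterior-mean approach of the latter. Xia & Yuan (2026) prove bounds linear in $d$ for smooth and Goldstein stationarity. Li & Pan (2026) treat the first-order complexity of weakly convex functions. Our non-convex instance uses the zero-chain principle of Carmon et al. (2020). Their chain has large Hessian trace, so we build a different one on the binary indexed tree of Fenwick (1994).

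## 3. Problem Setting

There are $N$ clients with arbitrary distributions $\mathcal D_1,\dots,\mathcal D_N$. An example $z=(x,y)$ consists of an input $x\in\mathbb R^k$ and a label $y$. For $w\in\mathbb R^d$, the adversarial loss and the population risk are

$$f_i(w;z)=\max_{\|x'-x\|_\infty\le\delta}g_i(w;x',y),\qquad F(w)=\frac1N\sum_{i=1}^N\mathbb E_{z\sim\mathcal D_i}f_i(w;z).$$

**Assumption 3.1.** Each $g_i$ is continuous in $x$, and the following hold for all $w\in\mathbb R^d$ and all examples.

(a) $\|\nabla_wg_i\|\le L$.

(b) $\nabla_wg_i$ is $L_w$-Lipschitz in $w$.

(c) $\|\nabla_wg_i(w;x,y)-\nabla_wg_i(w;x',y)\|\le L_z\|x-x'\|_\infty$.

(d) $\operatorname{tr}\nabla_w^2g_i\le\tau$ wherever the Hessian exists, where $\tau\ge0$.

Parts (a)–(c) are the conditions of Yang et al. (2026). Part (d) concerns only the clean loss. We write $\kappa=L_z\delta$.

The risk $F$ is $L_w$-weakly convex. In the non-convex case we use its Moreau envelope

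$$\mathcal M(w)=\min_u\{F(u)+L_w\|u-w\|^2\},$$

and call $w$ *$\varepsilon$-stationary* if $\|\nabla\mathcal M(w)\|\le\varepsilon$. If $\hat w$ is the minimizer, then $\nabla\mathcal M(w)=2L_w(w-\hat w)$.

**Definition 3.2.** A *black-box algorithm* knows the problem parameters and may draw examples for free. It accesses the losses through two kinds of exact queries, each of unit cost.

- An *attack query*, at any $w$ and any drawn example $z$, returns $f_i(w;z)$ and a maximizing input. The rule for breaking ties is part of the instance.
- A *loss query*, at any $w$ and any $z'$, returns $g_i(w;z')$.

The algorithm may be randomized and adaptive. Its computation and communication are unrestricted.

**Algorithm 1.** Start from $w^0=0$. In round $t$, select a uniformly random set $\mathcal S_t$ of $N_0$ clients. Each selected client attacks a fresh example at $w^t$, obtaining $z_i'$, and draws $b$ directions $\xi_{il}\sim\mathcal N(0,I_d)$. With $B=N_0b$, the server sets

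$$w^{t+1}=w^t-\frac\eta B\sum_{i\in\mathcal S_t}\sum_{l=1}^b\frac{g_i(w^t+\mu\xi_{il};z_i')-g_i(w^t;z_i')}{\mu}\,\xi_{il}.$$

This is FalZO with Gaussian directions, a constant step size, and one attack per example. A round costs at most $2B$ queries. With shared random seeds, the clients upload $B$ scalars in total.

Throughout, $c$ and $C$ are positive universal constants. The term $o_\mu(1)$ tends to zero as $\mu\to0$, uniformly over instances with the given parameters.

## 4. Generalization and Query Analysis

### 4.1. Stability under Parameter Noise

Gaussian noise of variance $V$ per coordinate can increase a general $L$-Lipschitz function by about $L\sqrt{dV}$. Adversarial losses are much more stable.

**Theorem 4.1.** *Suppose Assumption 3.1 holds. Let $X_0=0$. Conditionally on the past, let $X_{t+1}-X_t$ have law $\mathcal N(0,\sigma_t^2I_d)$, where $\sigma_t^2\le v_t$ for deterministic $v_t$. Put $V=\sum_{t<T}v_t$. Then, for all $u$, $z$ and $i$,*

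$$\mathbb Ef_i(u+X_T;z)\le f_i(u;z)+\frac{\tau V}2+C\kappa\sqrt{kV}.$$

*Remark 4.2.* The upper bounds use parts (c) and (d) only through this theorem, so they extend to other losses with a similar estimate. For example, take a smooth 1-Lipschitz loss of $\langle w,\Phi(x)\rangle$, where $\|\Phi\|\le1$ and $\Phi$ is $L_\Phi$-Lipschitz for $\|\cdot\|_\infty$. The increase is at most $\mathbb E\max_{x'}|\langle X_T,\Phi(x')\rangle|\le\sqrt V(1+CL_\Phi\delta\sqrt k)$, for any number of features.

### 4.2. Convex Losses

In this subsection each $g_i$ is convex in $w$, and $F$ has a global minimizer of norm at most $D$. Define

$$d_{\rm cvx}=\min\Big\{d,\ 1+\frac{\tau D^2}{\varepsilon}+\frac{k\kappa^2D^2}{\varepsilon^2}\Big\}.$$

**Theorem 4.3.** *Under Assumption 3.1, run Algorithm 1 with $\eta=D/(2L\sqrt T)$. The average $\bar w$ of $w^0,\dots,w^{T-1}$ satisfies*

$$\mathbb EF(\bar w)-\min F\le\frac{2LD}{\sqrt T}+\frac{\tau D^2}{8B}+C\kappa D\sqrt{\frac kB}+o_\mu(1).$$

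*If $B\ge d$, the two terms containing $B$ can be dropped. Hence, for $\varepsilon\le LD$, expected excess risk $\varepsilon$ costs $O(d_{\rm cvx}L^2D^2/\varepsilon^2)$ queries.*

**Theorem 4.4.** *Suppose $\kappa\le L$, $\varepsilon\le c\min\{\kappa D,L_wD^2\}$ and $\min\{k,d\}\ge C\log(LD/\varepsilon)$. Consider a black-box algorithm that attains excess risk at most $\varepsilon$ with probability at least $1/2$ on every such convex instance satisfying Assumption 3.1. Its worst-case number of queries is at least*

$$\frac{c\,d_{\rm cvx}}{\log^2(LD/\varepsilon)}\cdot\frac{L^2D^2}{\varepsilon^2}.$$

*Remark 4.5.* With $N_0=1$, Algorithm 1 uses $O(L^2D^2/\varepsilon^2)$ examples, as white-box SGD does. The attack therefore costs queries and not data. In the lower bound, the attack enforces a norm constraint in about $k\kappa^2D^2/\varepsilon^2$ dimensions. This removes the advantage of an unconstrained domain.

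### 4.3. Non-Convex Losses

We now drop convexity and assume $F(0)-\inf F\le\Delta$. Define

$$d_{\rm nc}=\min\Big\{d,\ 1+\frac\tau{L_w}+\frac{k\kappa^2}{\varepsilon^2}\Big\}.$$

**Theorem 4.6.** *Under Assumption 3.1, let $K\ge1$ be an integer, $\eta=1/(2L_wK)$ and $T\ge2K$. For $t$ uniform on $\{K,\dots,T-1\}$, Algorithm 1 satisfies*

$$\mathbb E\|\nabla\mathcal M(w^t)\|^2\le C\Big(\frac{L_w\Delta K}T+\frac{L^2}K+\frac{\tau L^2}{L_wKB}+\kappa L\sqrt{\frac k{KB}}\Big)+o_\mu(1).$$

*If $B\ge d$, the two terms containing $B$ can be dropped. Hence, for $\varepsilon^2\le\min\{L^2,L_w\Delta\}$, an $\varepsilon$-stationary point is found with probability at least $1/2$ using $O(d_{\rm nc}L^2L_w\Delta/\varepsilon^4)$ queries.*

**Theorem 4.7.** *Let $\ell=\log(k\kappa L_w\Delta/\varepsilon^3)\ge1$. Suppose that*

$$k\ge C\ell^2,\qquad C\ell^3\varepsilon\le\kappa\le L,\qquad L_w\Delta\ge C\ell^8\varepsilon^2,\qquad\tau\ge L_w,\qquad d\ge\kappa^2/\varepsilon^2.$$

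*Consider a black-box algorithm that finds an $\varepsilon$-stationary point with probability at least $1/2$ on every instance satisfying Assumption 3.1 with gap at most $\Delta$. Its worst-case number of queries is at least*

$$\frac c{\ell^{18}}\cdot\frac{\kappa^2L_w\Delta}{\varepsilon^4}\cdot\min\Big\{d,\ \frac{k\kappa^2}{\varepsilon^2}\Big\}.$$

*This holds even if all clients have the same single example and every Hessian $\nabla_w^2g_i$ has nuclear norm at most $L_w$.*

*Remark 4.8.* Suppose in addition that $L=O(\kappa)$, $\tau=O(L_w)$ and $d\ge k\kappa^2/\varepsilon^2$. Then the minimax cost is

$$\widetilde\Theta\big(k\kappa^4L_w\Delta/\varepsilon^6\big).$$

With gradient access, or with $\delta=0$, the cost is $O(L^2L_w\Delta/\varepsilon^4)$. The factor $k\kappa^2/\varepsilon^2$ thus appears only when robustness and black-box access are combined.

## 5. Conclusion

Under a Hessian-trace bound and on an unconstrained domain, the cost of black-box FAL need not grow with the model size. The input dimension takes its place, together with a factor $\kappa^2/\varepsilon^2$, and both are necessary. The non-convex bounds still differ by a factor $(L/\kappa)^2$ when attacks are weak. Inexact attacks, and population guarantees for repeated passes over a finite dataset, are not treated here.

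## References

Bubeck, S. and Sellke, M. A universal law of robustness via isoperimetry. NeurIPS, 2021.

Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

Davis, D. and Drusvyatskiy, D. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.

Ding, W. et al. How does the smoothness approximation method facilitate generalization for federated adversarial learning? AAAI, 2025.

Duchi, J., Jordan, M., Wainwright, M., and Wibisono, A. Optimal rates for zero-order convex optimization. *IEEE Trans. Inf. Theory*, 2015.

Fenwick, P. A new data structure for cumulative frequency tables. *Softw. Pract. Exper.*, 1994.

Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

Kerger, P. Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335, 2026.

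Li, J. and Pan, S. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

Li, X. et al. When does differentially private learning not suffer in high dimensions? NeurIPS, 2022.

Malladi, S. et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.

Mustafa, W., Lei, Y., and Kloft, M. On the generalization analysis of adversarial learning. ICML, 2022.

Nesterov, Y. and Spokoiny, V. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.

*Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions.* arXiv:2612.06907, 2026.

Song, S., Steinke, T., Thakkar, O., and Thakurta, A. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS, 2021.

Vershynin, R. *High-Dimensional Probability.* Cambridge University Press, 2018.

Xia, Y. and Yuan, X.-T. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

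Xiao, J., Fan, Y., Sun, R., Wang, J., and Luo, Z.-Q. Stability analysis and generalization bounds of adversarial training. NeurIPS, 2022.

Xiao, J., Zhang, J., Luo, Z.-Q., and Ozdaglar, A. Uniformly stable algorithms for adversarial training and beyond. ICML, 2024.

Yang, Y., Cao, C., Zhang, K., Li, H., Chen, H., and Lan, R. Towards understanding generalization of federated adversarial learning: Perspective of algorithmic stability. ICML, 2026.

Yue, P., Yang, L., Fang, C., and Lin, Z. Zeroth-order optimization with weak dimension dependency. COLT, 2023.

Zhang, H., Zhang, C., Qi, Z., and Lin, Z. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

## A. Notations

| Notation | Description |
|---|---|
| $d,\ k$ | model dimension and input dimension |
| $\kappa=L_z\delta,\ \tau$ | attack strength and Hessian-trace bound |
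| $B,\ T$ | directions per round and number of rounds |
| $\psi(q)$ | $0$ for $q\le0$; $q^2/2$ for $0\le q\le1$; $q-1/2$ for $q\ge1$ |
| $\nu(r)$ | $(1+\Vert r\Vert^2)/2$ for $\Vert r\Vert\le1$; $\Vert r\Vert$ otherwise |

Both $\psi$ and $\nu$ are convex, 1-Lipschitz and 1-smooth, and $\nu(r)\ge\|r\|$.

## B. Some Useful Lemmas

We use Hoeffding's inequality for independent sub-Gaussian variables and three other standard facts (see Vershynin, 2018).

- If $G$ is standard Gaussian and $\phi$ is $a$-Lipschitz, then $\mathbb Ee^{t(\phi(G)-\mathbb E\phi(G))}\le e^{t^2a^2/2}$.
- Let $Y$ be a centered continuous process on a compact metric space, with $\mathbb Ee^{t(Y_x-Y_{x'})}\le e^{t^2a^2\operatorname{dist}(x,x')^2/2}$. Then $\mathbb E\max Y\le Ca\int_0^\infty\sqrt{\log\mathsf N(r)}\,dr$, where $\mathsf N(r)$ is the covering number (Dudley's inequality).
- The unit sphere of $\mathbb R^s$ has a $\frac12$-net with at most $5^s$ points.

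**Lemma B.1.** *Let $s=\|s\|e$ with $\|e\|=1$. Let $\alpha\sim\mathcal N(0,1)$ and $\xi'\sim\mathcal N(0,I)$ be independent. Put $\alpha'=\langle e,\xi'\rangle$ and $\xi=\xi'+(\alpha-\alpha')e$. Then $\xi\sim\mathcal N(0,I)$ and*

$$\langle s,\xi\rangle\xi=\alpha(\alpha-\alpha')\,s+\|s\|\alpha\,\xi'.$$

*The coefficient $\alpha(\alpha-\alpha')$ has mean $1$ and second moment $4$.*

*Proof.* The vector $\xi$ is $\xi'$ with its $e$-component replaced by an independent copy, and $\langle s,\xi\rangle=\|s\|\alpha$. The moments follow from the independence of $\alpha$ and $\alpha'$. ∎

**Lemma B.2.** *Let $G_0,\dots,G_P:\mathbb R^d\to\mathbb R$ satisfy parts (a), (b) and (d) of Assumption 3.1, with $\|\nabla G_e-\nabla G_0\|\le\kappa$. Let $\sigma_1,\dots,\sigma_P\in\{\pm1\}^k$ be distinct. Define*

$$g(w;x)=G_0(w)+\sum_{e\ge1}\chi_e(x)\big(G_e(w)-G_0(w)\big),\qquad\chi_e(x)=\min\Big\{1,\ \frac{(\min_j\sigma_{e,j}x_j)_+}\delta\Big\}.$$

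*Then $g$ satisfies Assumption 3.1, and its adversarial loss at $x=0$ is $\max_{e\ge0}G_e$. If all $G_e$ are convex, so is $g(\cdot;x)$.*

*Proof.* The $\chi_e$ are nonzero only on disjoint open orthants. So $g(\cdot;x)$ is a convex combination of $G_0$ and one $G_e$. It equals $G_e$ at $x=\delta\sigma_e$ and $G_0$ at $x=0$. This proves everything except (c).

Each $\chi_e$ is $1/\delta$-Lipschitz. If $x$ and $x'$ lie in the orthants of $e\ne e'$, then some coordinate has opposite signs, so $\chi_e(x)+\chi_{e'}(x')\le\|x-x'\|_\infty/\delta$. Part (c) follows with constant $\kappa/\delta=L_z$. ∎

We call the $G_e$ *pieces* and the $\sigma_e$ their *corners*.

**Lemma B.3.** *For integers $m,R\ge1$, there is a set $\mathcal V\subset\mathbb R^m$ of at most $(5eR)^{\lceil m/R\rceil}$ vectors, each of norm at most $2\sqrt R$, such that $h(\theta)=\max_{\omega\in\mathcal V}\langle\omega,\theta\rangle$ satisfies*

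$$\|\theta\|\le h(\theta)\le2\sqrt m\,\|\theta\|_\infty.$$

*Proof.* Let $s=\lceil m/R\rceil$. Take a $\frac12$-net of the unit sphere in each of the $\binom ms\le(eR)^s$ coordinate subspaces of dimension $s$, and multiply by $2\sqrt{m/s}$. The $s$ largest coordinates of $\theta$ have norm between $\sqrt{s/m}\,\|\theta\|$ and $\sqrt s\,\|\theta\|_\infty$. The net recovers at least half of this norm. ∎

**Lemma B.4.** *Let $a_1,\dots,a_M\sim\mathcal N(0,I_m/m)$ be independent, with average $\bar a$. A measurement chooses $\theta\in\mathbb R^m$ and a nonempty $S\subseteq[M]$. It returns $\max_{i\in S}\langle a_i,\theta\rangle$ and the smallest maximizing index. If $\hat\theta$ is computed from $Q$ adaptive measurements, then for every $\alpha>0$,*

$$\Pr\Big[\hat\theta\ne0,\ \langle\bar a,\hat\theta\rangle\le-\frac{\alpha\|\hat\theta\|}{\sqrt M}\Big]\le\frac{6(Q+M)\log(2M)}{\alpha^2mM}.$$

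*Proof.* Fix the algorithm's randomness. Append the $M$ measurements $\langle a_i,\hat\theta\rangle$, and put $Q'=Q+M$. The transcript $\mathcal T$ now determines $\langle\bar a,\hat\theta\rangle$, so the event implies $\|\mathbb E[\bar a\mid\mathcal T]\|^2\ge\alpha^2/M$. Rescale so that $a_i\sim\mathcal N(0,I_m)$, and put $\hat a_i=\mathbb E[a_i\mid\mathcal T]$. By Markov's inequality, it suffices to show

$$\mathbb E\Big\|\sum_i\hat a_i\Big\|^2\le6Q'\log(2M).\tag{1}$$

For each fixed $\iota\in[M]^{Q'}$, consider the virtual run in which measurement $j$ is answered by $(\iota_j,\langle a_{\iota_j},\theta_j\rangle)$. Let $\mathcal T_\iota$ be its transcript, and let $\Pi_i$ project onto $\operatorname{span}\{\theta_j:\iota_j=i\}$.

These are adaptive linear measurements of Gaussian vectors. By induction on $j$, given $\mathcal T_\iota$ the vectors $\Pi_ia_i$ are known, and the vectors $(I-\Pi_i)a_i$ are independent standard Gaussians on their subspaces. Each measurement adds to $W_\iota=\sum_i\|\Pi_ia_i\|^2$ either zero or the square of a fresh standard normal. Thus $\mathbb Ee^{W_\iota/4}\le2^{Q'/2}$.

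The true index sequence $\iota^*$ equals $\iota$ exactly when every virtual answer is correct. Given $\mathcal T_\iota$, this event imposes separate linear inequalities on each $a_i$. Its conditional probability is therefore a product $\pi_\iota=\prod_i\pi_{\iota,i}$, and the $a_i$ remain independent given $\mathcal T$. In particular, for $i\ne i'$,

$$\mathbb E\langle\hat a_i,\hat a_{i'}\rangle=\mathbb E\langle a_i,a_{i'}\rangle=0.$$

Conditioning a standard Gaussian on an event of probability $\pi$ moves its mean by at most $\sqrt{2\log(1/\pi)}$. This follows from Jensen's inequality applied to the moment generating function. Hence

$$\sum_i\|\hat a_i\|^2\le W_{\iota^*}+2\log(1/\pi_{\iota^*}).$$

Summing over $\iota$ gives $\mathbb Ee^{W_{\iota^*}/4}\le M^{Q'}2^{Q'/2}$ and $\mathbb E[1/\pi_{\iota^*}]\le M^{Q'}$. Jensen's inequality now yields (1). ∎

## C. Proofs of Main Results

### C.1. Proof of Theorem 4.1

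Suppress $i$ and the label. For $x'$ in the attack cube, define

$$Y_{x'}=\sum_{t<T}\Big(g(u+X_{t+1};x')-\mathbb E_t\,g(u+X_{t+1};x')\Big),$$

where $\mathbb E_t$ conditions on the past. Part (d) and the heat equation give $\mathbb E_tg(u+X_{t+1};x')\le g(u+X_t;x')+\tau v_t/2$. Therefore

$$f(u+X_T;z)\le f(u;z)+\tau V/2+\max_{x'}Y_{x'}.$$

By (c), the function $g(\cdot;x')-g(\cdot;x'')$ is $L_z\|x'-x''\|_\infty$-Lipschitz. Applying Gaussian concentration one step at a time gives

$$\mathbb Ee^{t(Y_{x'}-Y_{x''})}\le\exp\big(t^2L_z^2V\|x'-x''\|_\infty^2/2\big).$$

The cube has covering number at most $(2\delta/r)^k$ for $r<\delta$, and $1$ for $r\ge\delta$. Dudley's inequality gives $\mathbb E\max Y\le CL_z\delta\sqrt{kV}$. ∎

### C.2. Proof of Theorems 4.3 and 4.6

The idea is to let the comparison point move with the noise of the estimator. The norm of that noise then never enters the recursion.

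**Step 1: build the recursion.** Let $\rho=0$ in the convex case and $\rho=L_w$ otherwise. Put $s_i=\nabla_wg_i(w^t;z_i')$. Since $z_i'$ is a maximizer,

$$f_i(w;z_i)\ge f_i(w^t;z_i)+\langle s_i,w-w^t\rangle-\tfrac\rho2\|w-w^t\|^2\quad\text{for all }w.\tag{2}$$

Generate the directions as in Lemma B.1. The update becomes $w^{t+1}=w^t-\eta(\mathsf d_t+\mathsf n_t+\mathsf e_t)$, where

$$\mathsf d_t=\frac1B\sum_{i,l}\alpha_{il}(\alpha_{il}-\alpha_{il}')s_i,\qquad\mathsf n_t=\frac1B\sum_{i,l}\|s_i\|\alpha_{il}\xi_{il}'.$$

Here $\mathbb E_t\|\mathsf d_t\|^2\le4L^2$. The finite-difference error satisfies $\mathbb E\|\mathsf e_t\|^2\le\mu^2L_w^2\mathbb E\|\xi\|^6/4$. Averaging (2) shows that it also holds for $F$, with $\mathbb E_t\mathsf d_t$ in place of $s_i$.

Fix a start time $t_0$ and a window length $K$. Let $u$ be a point determined at time $t_0$, with $\|u-w^{t_0}\|$ bounded in terms of the problem parameters. For $t_0\le t\le t_0+K$, put

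$$X_t=-\eta\sum_{t_0\le t'<t}\mathsf n_{t'},\qquad R_t=\mathbb E\|w^t-X_t-u\|^2.$$

Condition on the history up to $t_0$ and on all the variables $\alpha$. Given the past and the current examples, $\mathsf n_t$ is then an isotropic Gaussian of variance at most $L^2B^{-2}\sum_{i,l}\alpha_{il}^2$. Apply Theorem 4.1 and average over the $\alpha$'s using Jensen's inequality. This gives

$$\mathbb EF(u+X_t)\le\mathbb EF(u)+\beta,\qquad\beta=\frac{\tau V}2+C\kappa\sqrt{kV},\qquad V=\frac{\eta^2L^2K}B.\tag{3}$$

The sequence $w^t-X_t$ moves only by $-\eta(\mathsf d_t+\mathsf e_t)$. Expand the square and apply the averaged form of (2) at $w=u+X_t$:

$$R_{t+1}\le(1+\eta\rho)R_t+2\eta\big(\mathbb EF(u)+\beta-\mathbb EF(w^t)\big)+4\eta^2L^2+o_\mu(1).\tag{4}$$

If $B\ge d$, then $\mathbb E_t\|\mathsf d_t+\mathsf n_t\|^2\le L^2(1+(d+1)/B)\le4L^2$. In that case (3) and (4) also hold with $X_t=0$ and $\beta=0$.

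**Step 2: convex losses.** Take $t_0=0$, $K=T$, and a minimizer $u$ of norm at most $D$. Summing (4) gives

$$\mathbb EF(\bar w)-F(u)\le\frac{D^2}{2\eta T}+2\eta L^2+\beta+o_\mu(1).$$

The chosen step size gives $V=D^2/(4B)$, which proves Theorem 4.3.

**Step 3: non-convex losses.** Normalize $\inf F=0$. Put $p=2L_w$, so that $p\eta=1/K$. Define

$$m_t=\mathbb E\mathcal M(w^t)\ge0,\qquad\gamma_t=\mathbb EF(w^t)-m_t,\qquad\zeta=2\eta L^2+o_\mu(1).$$

Strong convexity of the proximal problem gives $\gamma_t\ge\mathbb E\|\nabla\mathcal M(w^t)\|^2/(4p)$.

Let $u$ be the proximal point of $w^{t_0}$, so $\|u-w^{t_0}\|\le L/p$. Put $\Phi_t=\mathbb EF(u)+\beta+pR_t/2$. Then $\Phi_{t_0}=m_{t_0}+\beta$. Using $u+X_t$ as a candidate in the definition of $\mathcal M(w^t)$, (3) gives $\Phi_t\ge m_t$. Since $\rho\le p$, (4) implies

$$\Phi_{t+1}\le\Phi_t+\frac{\Phi_t-m_t-\gamma_t+\zeta}K.\tag{5}$$

For $t_0=0$, dropping $m_t+\gamma_t\ge0$ shows that $m_j\le e(\Delta+\beta+\zeta)$ for $j\le K$.

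For general $t_0$, rewrite (5) as

$$\Phi_{t+1}-m_{t+1}\le(1+1/K)(\Phi_t-m_t)+m_t-m_{t+1}+(\zeta-\gamma_t)/K.$$

Multiply the inequality at $t=t_0+j$ by $c_j=(1+1/K)^{-j-1}\in[1/e,1]$ and sum over $0\le j<K$:

$$\frac1K\sum_jc_j\gamma_{t_0+j}\le\beta+\zeta+\sum_jc_j(m_{t_0+j}-m_{t_0+j+1}).$$

Now sum over $0\le t_0<T$, continuing the run beyond $T$ for the analysis only. The last term telescopes, and we obtain

$$\frac1e\sum_{t=K}^{T-1}\gamma_t\le T(\beta+\zeta)+eK(\Delta+\beta+\zeta).$$

Multiply by $4ep/(T-K)$ and substitute $V=L^2/(p^2KB)$. This is the bound of Theorem 4.6. For the query count, take $K\asymp L^2/\varepsilon^2$, $T\asymp KL_w\Delta/\varepsilon^2$ and $B=\lceil d_{\rm nc}\rceil$, and apply Markov's inequality. ∎

### C.3. Proof of Theorem 4.4

Put $M=\lfloor(LD/(64\varepsilon))^2\rfloor$ and $\gamma=L/(4\sqrt M)$, so that $16\varepsilon/D\le\gamma\le32\varepsilon/D$. The instance depends on the first $m$ coordinates of $w$, denoted by $\theta$. Every client has input $0$ and a uniform label $i\in[M]$. The adversarial loss of label $i$ is

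$$\tfrac L4\langle a_i,\theta\rangle+\operatorname{pen}(\theta),$$

with $a_i$ as in Lemma B.4. We use whichever of the following two penalties allows the larger $m$.

*Penalty produced by the attack.* Let $R=\lfloor(\kappa/(16\gamma))^2\rfloor$ and $m=\min\{d,R\lfloor k/\log_2(5eR)\rfloor\}$. Take $\operatorname{pen}=4\gamma(h-D/2)_+$, with $h$ from Lemma B.3. This is the maximum of zero and at most $2^k$ affine functions, each with gradient norm at most $\kappa/2$. Lemma B.2 realizes it with the same corners for every label.

*Smooth penalty.* Let $m=\min\{d,\lfloor\tau D/(16\gamma)\rfloor\}$ and $\operatorname{pen}(\theta)=2\gamma D\,\psi(2\|\theta\|/D-1/2)$. Its gradient norm is at most $4\gamma\le L/2$. Its Hessian has operator norm at most $16\gamma/D\le L_w$, and hence trace at most $\tau$.

The hypotheses give $m\ge c\,d_{\rm cvx}/\log(LD/\varepsilon)$. They also give $m\ge\min\{k,d\}$, which is a large multiple of $\log M$. Put $\theta^*=-\operatorname{sign}(\bar a)/\sqrt m$. By Gaussian concentration, with probability at least $0.9$,

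$$\max_i\|a_i\|\le2,\qquad\|\bar a\|\le2/\sqrt M,\qquad\langle\bar a,\theta^*\rangle\le-1/(2\sqrt M).$$

On this event Assumption 3.1 holds. Both penalties are nonnegative, vanish at $D\theta^*/4$, and are at least $4\gamma(\|\theta\|-D/2)$. Hence $F(D\theta^*/4)\le-\gamma D/8$, while $F(\theta)>0$ for $\|\theta\|>D$. In particular, $F$ has a minimizer of norm at most $D$.

Every $\varepsilon$-minimizer therefore has $0<\|\theta\|\le D$ and $F(\theta)\le-\gamma D/16$. It follows that $\langle\bar a,\theta\rangle\le-\|\theta\|/(16\sqrt M)$.

Each query is simulated by one measurement in Lemma B.4. For $Q\le c\,mM/\log(2M)$, the lemma bounds the probability of such an output by $0.1$. So with probability at least $0.8$ the instance is admissible and the algorithm fails. Some admissible instance therefore has failure probability above $1/2$. ∎

### C.4. Proof of Theorem 4.7

The instance has $U$ stages. Each stage hides a low-dimensional *key* behind a convex problem that Lemma B.4 makes expensive to solve. Every approximately stationary point must be aligned with the last key. We first work in normalized units.

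**Step 1: the construction.** Choose a large constant $C_1$, then a small constant $c_1$, and then the constant $C$ of the theorem. Let $U=2^J$ be the largest power of two not exceeding $c_1L_w\Delta/(\varepsilon^2\ell^8)$. Set

$$M=\Big\lfloor\frac{c_1\kappa^2}{\varepsilon^2\ell^4}\Big\rfloor,\qquad s=\Big\lfloor\min\Big\{\frac{c_1k}\ell,\frac d{2M}\Big\}\Big\rfloor,\qquad m=sM,\qquad n=\lceil C_1\ell\rceil,$$

and let $\lambda=1/(500J^2)$ and $\Gamma=12/\lambda$. The hypotheses give $2\le J\le2\ell$, $s\ge C_1\ell$ and $m+n(J+1)\le d$. The variables are $\theta\in\mathbb R^m$ and $r_0,\dots,r_J\in\mathbb R^n$. The remaining coordinates are unused.

The *level* $j(v)$ of $v\in[U]$ is the largest $j$ such that $2^j$ divides $v$. Let $I_v=(v-2^{j(v)},v]$ and $A(u)=\{v\in[U]:u\in I_v\}$. Let $P(u)$ be the set of $v$ for which $I_v$ is a maximal dyadic subinterval of $(0,u-1]$. Dyadic intervals are nested or disjoint, which gives the following facts.

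- **(T1)** $A(u)$ contains $u$ and has at most one element of each level.
- **(T2)** If $u'\le u\le v$ and $v\in A(u')$, then $v\in A(u)$.
- **(T3)** If $v\in P(u)$, then $v$ is the only element of $A(v)$ below $u$. Every $v'<u$ has $I_{v'}\subseteq I_v$ for some $v\in P(u)$.
- **(T4)** The levels in $P(u)$ are the positions of the ones in the binary expansion of $u-1$. They are distinct, there are at most $J$ of them, and none equals $j(u)$.

For each $u\in[U]$, independently draw $a_{u,1},\dots,a_{u,M}\sim\mathcal N(0,I_m/m)$ and a uniform key $\phi_u\in\{\pm n^{-1/2}\}^n$. Take $h$ from Lemma B.3 with $R=M$. Define

$$q_u=\langle\phi_u,r_{j(u)}\rangle-\tfrac34\nu(r_{j(u)}),\qquad H_u(\theta)=8\sqrt M\max_i\langle a_{u,i},\theta\rangle,\qquad Z_u=\max\{h+H_u,\ 3h-16\},$$

$$E_u=-\Gamma u-\sum_{v\in A(u)\setminus\{u\}}\psi(q_v)+\max\big\{Z_u(\theta)-\psi(q_u),\ -\psi(q_u+3)\big\},$$

$$F=\lambda\sum_{j=0}^J(2J-j)\,\nu(r_j)+\max\Big\{-\Gamma(U+1),\ \max_uE_u\Big\}.$$

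We call the two arguments of the maximum in $E_u$ its *first* and *second branch*. We call the first sum in $F$ the *penalty*.

Expanding the maxima writes $F$ as a maximum of at most $4UM|\mathcal V|\le2^{k/4}$ smooth pieces. Let $G_0$ be the piece containing $-\Gamma(U+1)$. Give the other pieces independent uniform corners.

Put $\theta_u^*=-\operatorname{sign}(\sum_ia_{u,i})/\sqrt m$. Call the instance *regular* if the corners are distinct and, for all $i$ and all $u\ne v$,

$$\|a_{u,i}\|\le2,\qquad H_u(\theta_u^*)\le-4,\qquad H_v(\theta_u^*)\le1,\qquad\langle\phi_u,\phi_v\rangle\le\tfrac18.$$

The variable $\langle a_{u,i},\theta_u^*\rangle$ is an average of $m$ independent sub-Gaussian variables with mean $-\sqrt{2/(\pi M)}$. It exceeds $-1/(2\sqrt M)$ with probability at most $2e^{-cs}$. The other three inequalities fail with probability at most $e^{-m/2}$, $Me^{-s/128}$ and $e^{-n/128}$ respectively. Two corners coincide with probability at most $2^{-k/2}$. By a union bound, the instance is regular with probability at least $0.95$.

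On a regular instance, each piece has gradient norm at most $18\sqrt M+2\sqrt{J+1}$. Its Hessian vanishes in $\theta$ and is block diagonal in $r_0,\dots,r_J$, with blocks of operator norm at most $4$. Its nuclear norm is therefore at most $4n(J+1)$. Also $F(0)-\inf F\le2\Gamma U$.

**Step 2: there is a descent direction until the last key is found.** We claim that on a regular instance, every point with $q_U<3$ has a unit direction in which the directional derivative of $F$ is at most $-\lambda/4$.

Call $v$ *on* if $q_v\ge3$. Distinct keys of the same level satisfy $\|\phi_v+\phi_{v'}\|\le3/2$, so

$$q_v+q_{v'}\le0.\tag{6}$$

Thus each level has at most one positive $q_v$. Moreover, if $v$ is on, every other $v'$ of its level has $\psi'(q_{v'})=\psi'(q_{v'}+3)=0$. So if $v$ is on, moving $r_{j(v)}$ with velocity $\phi_v$ increases no $E_{u'}$ to first order. It decreases every $E_{u'}$ with $u'\in I_v$ at rate at least $1/4$.

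Let $u$ be the smallest index such that no element of $A(u)$ is on. It exists because $A(U)=\{U\}$. By minimality, (T2) and (T3), every $v\in P(u)$ is on. Also

$$E_u\ge-\Gamma u-3J-6.\tag{7}$$

In particular, $G_0$ is inactive.

*Case 0: $h(\theta)\ge8$.* Every $Z_v$ satisfies $Z_v(\theta)\ge h(\theta)\ge\|\theta\|>0$, so only first branches are active. Each $Z_v$ is convex and vanishes at $0$. The direction $-\theta/\|\theta\|$ therefore has derivative at most $-1$.

Assume from now on that $h(\theta)<8$. Put $\theta^\circ=2\theta_u^*$. Then $\|\theta^\circ-\theta\|\le10$, $Z_u(\theta^\circ)\le-4$, and $Z_v(\theta^\circ)\le6$ for all $v$. Convexity gives three bounds for derivatives along $\theta^\circ-\theta$.

- Every $E_v$ has derivative at most $22$, since $Z_v\ge-16$.
- If the first branch of $E_u$ is active, then $Z_u(\theta)\ge-3$. That branch then has derivative at most $-1$.
- If $u'>u$ and $E_{u'}$ is active in $F$, then (7) forces its first branch to be the active one, with $Z_{u'}(\theta)\ge\Gamma-3J-6$. Its derivative is at most $12+3J-\Gamma\le-11/\lambda$.

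*Case 1: $q_u\ge-2$.* Move with velocities

$$\dot\theta=\theta^\circ-\theta,\qquad\dot r_{j(u)}=4\phi_u,\qquad\dot r_{j(v)}=120\,\phi_v\quad(v\in P(u)).$$

These are different blocks by (T4). We have $\dot q_u\ge1$ and $\psi'(q_u+3)=1$, so $\dot E_u\le-1$ on either branch. By (T1), the motion of $r_{j(u)}$ contributes at most $7$ to any other $\dot E_{u'}$.

For $u'<u$, (T3) gives $\dot E_{u'}\le22+7-30=-1$. For an active $u'>u$, we have $\dot E_{u'}\le-11/\lambda+7\le-1$. The penalty grows at rate at most $2J\lambda(4+120J)\le1/2$.

Hence $\dot F\le-1/2$. The velocity has norm at most $134\sqrt J$, so the claim follows.

*Case 2: $q_u<-2$.* Let $j=j(u)$. Since $q_u\ge-\frac74\nu(r_j)$, we have $\|r_j\|>1$. Move with

$$\dot\theta=\tfrac\lambda{44}(\theta^\circ-\theta),\qquad\dot r_j=-r_j/\|r_j\|.$$

Every $v$ of level $j$ has $\dot q_v=-q_v/\|r_j\|$. By (6), this is negative for at most one index $v'$. In that case $\dot q_{v'}\ge-1/4$ and $v'\ne u$.

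If $v'>u$, then $q_{v'}$ occurs in no $E_{u'}$ with $u'\le u$, by (T1) and (T2). If $v'<u$, choose $v\in P(u)$ with $I_{v'}\subseteq I_v$, and also set $\dot r_{j(v)}=\phi_v$. This cancels the decrease of $q_{v'}$ in every $E_{u'}$ that contains it. By (T4), $j(v)>j$.

It follows that $\dot E_{u'}\le\lambda/2$ for all $u'\le u$. For an active $u'>u$, we have $\dot E_{u'}\le\frac14-\frac14=0$. The penalty decreases at rate at least $\lambda$, because its weights are at least $\lambda$ and fall by $\lambda$ per level.

Hence $\dot F\le-\lambda/2$, with a velocity of norm at most $2$. This proves the claim.

**Step 3: the stages must be solved in order.** Break ties in favor of first branches, and then by a fixed order in which smaller indices $i$ come first. We define an ideal oracle with a *frontier* $t$, initially $1$. A piece is *disclosed* if its stage is below $t$ or its corner has been returned. The ideal oracle replaces every $\psi(q_v)$ with $v\ge t$ by zero and answers as follows.

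- On an attack query, it tests whether $h(\theta)+H_t(\theta)<0$. If so, stage $t$ is *solved*: it increments $t$ and repeats the test. Otherwise it returns the value and corner of the largest piece among those of earlier stages and those of the first branch of stage $t$.
- On a loss query, it evaluates the formula of Lemma B.2 using only disclosed pieces.

The ideal run stops if $t$ reaches $U$. Call a query, or the output, *lucky* if one of the following holds when it is issued:

1. $q_v>0$ for some $v\ge t$;
2. $H_v(\theta)>\|\theta\|$ for some $v>t$;
3. its input lies in the orthant of an undisclosed piece.

Up to that moment, the ideal run has not used the random variables involved. So each query is lucky with probability at most

$$Ue^{-9n/32}+UMe^{-s/128}+2^{-3k/4}.$$

For $Q\le e^{4\ell}$ queries, nothing is lucky with probability at least $0.95$.

If the instance is regular and nothing is lucky, the ideal answers are the true ones. For loss queries this is immediate. At an answered attack query we have $Z_t\ge\max\{0,3h-16\}$, so $E_t=-\Gamma t+Z_t$ is attained by the first branch. For $v>t$,

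$$E_v\le-\Gamma(t+1)+\max\{2h,3h-16\}\le-\Gamma(t+1)+\max\{32,3h-16\}<E_t.$$

The piece $G_0$ is also inactive.

**Step 4: most stages are expensive.** When the frontier reaches $t$, the vectors $a_{t,i}$ have not been used. While it stays at $t$, each query is simulated by one measurement of Lemma B.4. This includes the query carried over from the previous stage.

Solving the stage requires $H_t(\theta)<-\|\theta\|$, which implies the event of that lemma with $\alpha=1/8$. Let $Q_0=\lfloor c_2mM/\log(2M)\rfloor$ for a small constant $c_2$. Each stage is then solved within $Q_0$ measurements with probability at most $1/10$. By Markov's inequality, with probability at least $4/5$ this happens for at most $U/2$ stages.

On that event, reaching frontier $U$ requires at least $(U/2-1)Q_0\ge UQ_0/4$ queries. Suppose $Q<UQ_0/4$, which also gives $Q\le e^{4\ell}$. Combining Steps 1, 3 and 4, with probability at least $0.7$ the instance is regular and the true output has $q_U\le0$.

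**Step 5: rescaling.** Put $\varepsilon_1=8\varepsilon/\lambda$ and $L_1=L_w/(4n(J+1))$. Replace every piece $G(w)$ by

$$\frac{\varepsilon_1^2}{L_1}\,G\Big(\frac{L_1w}{\varepsilon_1}\Big).$$

The Hessians now have nuclear norm at most $L_w\le\tau$. By the choice of $M$ and $U$, the gradient norms and the gap satisfy

$$\varepsilon_1\big(18\sqrt M+2\sqrt{J+1}\big)\le\frac\kappa2,\qquad\frac{2\Gamma U\varepsilon_1^2}{L_1}=O\Big(\frac{C_1\ell^8\varepsilon^2U}{L_w}\Big)\le\Delta.$$

So by Lemma B.2, every regular instance is admissible, with the single example $x=0$.

Suppose an output with $q_U\le0$ were $\varepsilon$-stationary. Its proximal point would lie within distance $\varepsilon/(2L_w)$, which is less than $1$ in normalized units. Since $q_U$ is $\frac74$-Lipschitz in those units, the proximal point would have $q_U<3$.

Step 2 would then give a unit direction there with derivative at most $-\varepsilon_1\lambda/4=-2\varepsilon$. But optimality of the proximal point makes every such derivative at least $-\varepsilon$. This is a contradiction.

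Hence some admissible instance has failure probability at least $0.7$ whenever $Q<UQ_0/4$. Finally, $m\ge c\min\{d,k\kappa^2/\varepsilon^2\}/\ell^5$, so

$$\frac{UQ_0}4\ge\frac c{\ell^{18}}\cdot\frac{L_w\Delta}{\varepsilon^2}\cdot\frac{\kappa^2}{\varepsilon^2}\cdot\min\Big\{d,\ \frac{k\kappa^2}{\varepsilon^2}\Big\}.$$

This proves Theorem 4.7. ∎
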